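# The Price of Beating 1 − 1/e in Co-Branding with Selection-Biased Market Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-branding recommendation, a parent brand divides a budget among $U$ sub-brands, which approach $V$ target brands over $T$ seasons. A target's market gain is seen only when it accepts an offer. Dai et al. (KDD 2025) state a regret bound against a $(1-1/e)$ fraction of the optimum, using a reward formula that treats gains as independent of acceptances. We determine how far this guarantee can be improved when gains may depend on acceptances, while acceptances remain independent across sub-brands.

Fix a ratio $\alpha<1$, the number of spending levels, and a sufficiently large limit on the number of sub-brands funded per season. We prove that, for large $U$, the minimax $\alpha$-regret is $\tilde\Theta(V\min\{T,U^{\tau(\alpha)}\})$. The exponent $\tau(\alpha)$ is given by a Poisson moment problem and takes exactly the odd values. It equals 1 up to $\alpha=1-1/e$, equals 3 from there up to $1-1/e^2$, and grows as $\Theta(\log\frac1{1-\alpha})$. One algorithm attains all these rates without knowing $\alpha$.

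**Keywords:** Co-branding recommendation, Combinatorial bandits, Selection bias, Approximate regret, Lower bounds

## 1 Introduction

A parent brand learns what a partnership is worth only after a partner agrees to it. Agreement is itself informative: a target may accept some offers readily when its market is weak and others when it is strong. The revenue observed after a successful negotiation is therefore a selected sample.

Dai et al. [4] model co-branding as a combinatorial bandit on a bipartite graph. With $N$ spending levels, they state an $\tilde O(V\sqrt{NUT})$ bound on $(1-1/e)$-regret. Their appendix allows an unknown joint distribution of outcomes. Their expected reward, however, multiplies a target's mean gain by its probability of accepting, which excludes selection effects.

In that product model, the ratio $1-1/e$ is only a computational limit. If boundedly many sub-brands can be funded, exhaustive search is an efficient exact oracle, and combinatorial UCB competes with the full optimum at leading order $\tilde O(V\sqrt{NUT})$ [11]. This raises a question: *when gains depend on acceptances, what fraction of the optimum can be learned, and at what cost?*

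The closest results concern coverage bandits with dependent arms. Under a cardinality constraint, Pasteris et al. [6] obtain $\sqrt T$ regret at ratio $1-1/e$. Simchowitz et al. [10] show that finding the exact optimum can require exhaustive search, and ask whether low-order statistics suffice when gaps are moderate. For selection-biased co-branding, we determine the trade-off between these endpoints, with the number of levels and the funding limit held fixed.

| Ratio | Minimax $\alpha$-regret, up to logarithms |
|---|---|
| $0<\alpha\le 1-1/e$ | $V\min\{T,U\}$ |
| $1-1/e<\alpha\le 1-1/e^2$ | $V\min\{T,U^3\}$ |
| $\alpha_{d-2}<\alpha\le\alpha_d$, for $d=5,7,\dots$ | $V\min\{T,U^d\}$ |

We make three contributions.

- **Exact Thresholds:** We characterize the ratios $\alpha_d$, compute the first two, and show that even exponents never occur.
- **Algorithm Design:** We give one optimistic algorithm that attains every row. Its exponent does not grow with the funding limit, although gains may involve interactions of any order.
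- **Lower Bounds:** We match every row once the funding limit exceeds a constant depending on $\alpha$. The bounds hold even if all acceptance probabilities and mean gains are known and computation is unlimited.

## 2 Model and Problem Formulation

### 2.1 Co-Branding Graph and Budget

Each of the $U$ sub-brands has at most $N$ positive spending levels, all within its cap and the total budget $B$. A *plan* $i=(u,s)$ funds sub-brand $u$ at level $s$. An *allocation* is a set of plans of distinct sub-brands with total spending at most $B$. Unfunded sub-brands make no offers.

We assume that every allocation has at most $k$ plans, and call $k$ the *funding limit*. This holds, for example, if every plan costs more than $B/(k+1)$.

### 2.2 Online Feedback Mechanism

Each season independently draws acceptances $X_{i,v}\in\{0,1\}$ and gains $Y_v\in[0,1]$ from a fixed unknown law. Write $\mu_{i,v}=\mathbb E X_{i,v}$ and $g_v=\mathbb E Y_v$. We make one distributional assumption.

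**Assumption 1.** For each target $v$, the vectors $\xi_{u,v}=(X_{(u,s),v})_s$ are independent across sub-brands $u$.

Gains may depend arbitrarily on acceptances, and targets may depend on one another. The results hold with or without the monotonicity of $\mu$ in spending assumed in [4].

Before each draw, the learner chooses an allocation $S$. It observes $X_{i,v}$ for all $i\in S$ and all $v$. It observes $Y_v$ only if $v$ accepts some plan in $S$.

### 2.3 Unified Problem Formulation

We keep the realized reward of [4, Eq. (1)]. Its expectation is

$$r(S)=\sum_v r_v(S),\qquad r_v(S)=\mathbb E\big[Y_v\cdot \mathrm{OR}(X_{i,v}:i\in S)\big].$$

If gains are independent of acceptances, this is the product formula of [4, Eq. (2)]. With $\mathrm{OPT}=\max_S r(S)$, the $\alpha$-regret is

$$\mathrm{Reg}_\alpha(T)=\alpha T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^T r(S_t).$$

The notation $\tilde O,\tilde\Theta$ hides powers of $\log(2UVT)$ and constants depending on $\alpha,k,N$.

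## 3 Algorithmic Design

**Joint Statistics.** Separate estimates of $\mu$ and $g$ no longer determine the reward. For each nonempty allocation $J$, we therefore estimate

$$m_v(J)=\mathbb E\Big[Y_v\prod_{i\in J}X_{i,v}\Big].$$

The product is observable whenever $J\subseteq S_t$, since it vanishes if the gain is censored. We abbreviate $m_v(\{i\})$ to $m_v(i)$.

**Confidence Sets.** Let $n_t(J)$ count the seasons before $t$ whose allocation contained $J$. Let $\hat m_v(J)$ and $\hat\mu_{i,v}$ be the corresponding empirical means, and put

$$L=\lceil\ln(4VT^2(UN+1)^k)\rceil.$$

The set $\mathcal C_{t,v}$ consists of all outcome laws for target $v$ that satisfy Assumption 1 and whose parameters, marked with tildes, obey

$$\Big|\sqrt{\tilde m_v(J)}-\sqrt{\hat m_v(J)}\Big|\le\sqrt{\frac{L}{n_t(J)}},\qquad \Big|\sqrt{\tilde\mu_{i,v}}-\sqrt{\hat\mu_{i,v}}\Big|\le\sqrt{\frac{L}{n_t(\{i\})}}$$

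for all $J$ and $i$. A zero count imposes no constraint.

**Algorithm 1: Joint-Moment Optimism (JMO).** In each season $t=1,\dots,T$:

1. If $L$ divides $t$, play a single plan, cycling through all plans in a fixed order.
2. Otherwise, play an allocation maximizing $\bar r_t(S)=\sum_v\sup_{\mathcal C_{t,v}}\tilde r_v(S)$, where an empty supremum is 0.
3. Update the statistics of every nonempty subset of the played allocation.

Our concern is statistical cost. We make no running-time claim for step 2.

## 4 Theoretical Analysis

We first identify the thresholds and then state the matching bounds. The longer proofs are in Appendix A.

### 4.1 Polynomial Majorant Property

Let $\mathcal P_d$ be the set of real polynomials $Q$ of degree at most $d$ with $Q(z)\ge\mathbb I\{z\ge1\}$ for all integers $z\ge0$. Write $\mathbb E_\lambda Q$ for the mean of $Q(Z)$ when $Z$ is Poisson with mean $\lambda$. Define

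$$M_d(\lambda)=\inf_{Q\in\mathcal P_d}\mathbb E_\lambda Q,\qquad \alpha_d=\inf_{\lambda>0}\frac{1-e^{-\lambda}}{M_d(\lambda)},\qquad \tau(\alpha)=\min\{d:\alpha\le\alpha_d\}.$$

In particular, $\alpha_0=0$.

**Lemma 1 (Threshold Structure).** *For every odd $d$:*

*(a) If $0<1-e^{-\lambda}\le\alpha_d$, some $Q\in\mathcal P_d$ has $Q(0)=0$ and $\alpha_d\,\mathbb E_\lambda Q\le1-e^{-\lambda}$.*

*(b) $\alpha_d=\alpha_{d+1}<\alpha_{d+2}<1$.*

*(c) $1-\alpha_d\le\max\{2^{1-d},e^{-(d+1)/(2e)}\}$.*

*Moreover, $\alpha_1=1-e^{-1}$ and $\alpha_3=1-e^{-2}$.*

*Proof.* (**Extremal polynomials**) If $Q\in\mathcal P_d$ has mean at most 1, then

$$0\le Q(z)\le 1/\Pr(Z=z)\qquad(z=0,\dots,d),\tag{1}$$

which bounds its coefficients. For any degree bound, the minimizers therefore form a nonempty compact convex set. No polynomial equals $\mathbb I\{z\ge1\}$ at every nonnegative integer, so every threshold is below 1.

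Let $Q$ be an extreme minimizer of exact degree $D\ge1$, and let $A$ be the set of integers at which its constraint is tight. Suppose $|A|\le D$. Then both $Q\pm\eta\prod_{a\in A}(z-a)$ are feasible for small $\eta>0$, because $Q$ grows like $z^D$. This contradicts extremality.

Hence $|A|\ge D+1$. Since $Q-1$ has at most $D$ roots, we get $Q(0)=0$ and

$$Q(z)=1+c\prod_{j=1}^D(z-a_j),\qquad c>0,\ a_j\ge1.$$

Evaluating at zero shows that $D$ is odd. Thus $M_{d+1}=M_d$ for odd $d$.

If $1-e^{-\lambda}<\alpha_d$, then $M_d(\lambda)<1$. An extreme minimizer is then nonconstant and gives (a). The boundary case follows by taking a limit using (1).

(**Strict increase**) For $Q$ as in (a), the polynomial $1+(Q(z)-1)(1-\eta z)^2$ belongs to $\mathcal P_{d+2}$. At $\eta=0$, its mean has derivative $-2\mathbb E[Z(Q(Z)-1)]<0$. Consequently,

$$(1-e^{-\lambda})/M_{d+2}(\lambda)>\alpha_d$$

on the range of (a). For larger $\lambda$, the constant polynomial 1 gives the same inequality. This ratio is a supremum of continuous functions, hence lower semicontinuous. It tends to 1 at both ends, by using $Q=z$ and $Q=1$. Its infimum therefore exceeds $\alpha_d$.

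(**Rate**) Put $\lambda_0=(d+1)/(2e)$. For $\lambda\ge\lambda_0$, use $Q=1$. Otherwise use the Bonferroni polynomial $\sum_{j=1}^d(-1)^{j-1}\binom zj$, whose mean exceeds $1-e^{-\lambda}$ by at most $\lambda^{d+1}/(d+1)!$. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$, the relative excess is at most

$$(1+1/\lambda_0)\lambda_0^{d+1}/(d+1)!\le2^{1-d}.$$

(**First values**) We have $M_1(\lambda)=\min\{1,\lambda\}$, which gives $\alpha_1$.

The law with mass $2/3$ at 1 and $1/3$ at 4 shares its first three moments with Poisson(2). Hence $M_3(2)=1$ and $\alpha_3\le a:=1-e^{-2}$.

For the reverse inequality, use $Q=1$ when $\lambda\ge2$. On $[0,2]$, use $Q(z)=1+(z-1)(z-3)(z-4)/12$ and set

$$\phi(\lambda)=1-e^{-\lambda}-a\,\mathbb E_\lambda Q=1-e^{-\lambda}-a\Big(\lambda-\frac{5\lambda^2}{12}+\frac{\lambda^3}{12}\Big).$$

The tangent at $\ln2$ gives $e^{-\lambda}\ge5/6-\lambda/2$. Thus $\phi''=-e^{-\lambda}+a(5/6-\lambda/2)\le0$. Since $\phi(0)=\phi(2)=0$, we have $\phi\ge0$ on $[0,2]$. ∎

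For boundedly many plans, the Poisson ratio holds with strict slack. Let $\|q\|$ denote the sum of the absolute coefficients of a multilinear polynomial $q$.

**Lemma 2 (Multilinear Majorants).** *For odd $d$ and any $k$, there are $\beta\in(\alpha_d,1]$ and $c<\infty$ with the following property. For any $n\le k$ independent Bernoulli variables, some multilinear $q$ of degree at most $d$ satisfies*

$$q\ge\mathrm{OR}\ \text{ on }\{0,1\}^n,\qquad \|q\|\le c,\qquad \beta\,\mathbb E q\le\mathbb E\,\mathrm{OR}.$$

Apply this to $d+1$ fair bits. The mean of $q$ equals its average over odd-weight strings, which is at least 1. So $1-\alpha_d\ge2^{-d-1}$. Together with Lemma 1, this shows that $\tau$ takes exactly the odd values and that $\tau(\alpha)=\Theta(\log\frac1{1-\alpha})$ as $\alpha\to1$.

### 4.2 Online Learning

**Theorem 1 (Regret Bound).** *For every $\alpha\in(0,1)$, $k$ and $N$, there is a constant $C$ such that, on every instance with funding limit $k$ and at most $N$ levels that satisfies Assumption 1, Algorithm 1 has*

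$$\mathrm{Reg}_\alpha(T)\le C\,V\min\{T,\ U^{\tau(\alpha)}\log^{k+2}(2UVT)\}.$$

**Remark 1.** The algorithm tracks up to order $U^k$ statistics per target, but only $\tilde O(U^{\tau(\alpha)})$ are charged in the analysis. Lemma 2 alone does not give this, because weighting by the gain destroys independence. We restore approximate independence outside a small set of sub-brands for each target, and then merge these sets with no further factor of $V$.

Censoring is a second obstacle. A majorant may have a constant term, whose contribution depends on the unobserved mean $g_v$. The censored-reward analyses of [1, 4] avoid this issue because success does not bias the observed gain there.

### 4.3 Limits of Improvement

**Theorem 2 (Lower Bound).** *For every $\alpha\in(0,1)$, there are $k_0,U_0$ and $c>0$ such that the following holds for all $U\ge U_0$ and $V,T\ge1$. Every algorithm has*

$$\mathrm{Reg}_\alpha(T)\ge c\,V\min\{T,U^{\tau(\alpha)}\}$$

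*on some instance satisfying Assumption 1, with one unit-cost plan per sub-brand and budget $k_0$. This remains true if the algorithm is given all $\mu_{i,v}$ and $g_v$.*

**Corollary 1.** *Under Assumption 1, for fixed $\alpha\in(0,1)$, $N\ge1$ and $k\ge k_0(\alpha)$, and for $U\ge U_0(\alpha)$, the minimax $\alpha$-regret is $\tilde\Theta(V\min\{T,U^{\tau(\alpha)}\})$. A bound of $\tilde O(V\sqrt{UT})$ is attainable for every fixed $k,N$ if and only if $\alpha\le1-1/e$.*

For the last statement, use $\min\{T,U\}\le\sqrt{UT}$ in one direction and take $T=U^3$ in the other.

**Remark 2.** The coverage lower bound of Merlis and Mannor [5] has order $V\sqrt{UT}$ and concerns rewards determined by marginal means. Hiding a set with limited independence among independent arms is the idea of Simchowitz et al. [10], who use $(k-1)$-wise independence and exponentially small gaps. We place the dependence in the gain alone and choose it extremally, so that it meets Theorem 1 at every ratio.

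The duality between limited independence and polynomial bounds, and the root structure of extremal polynomials, are classical [2, 7, 8]. A related parity effect appears in [10].

## 5 An Illustrative Instance

The first jump has an explicit witness. Let $k\ge3$ and $p=1/(k-1)$. Define a law $\nu$ on $\{0,1\}^k$ as follows. With probability $p^2$, all coordinates equal 1. Otherwise, exactly one uniformly chosen coordinate equals 1. The coordinates have mean $p$ and are pairwise independent, yet their OR is always 1. This is an extremal case of the pairwise bounds in [9].

Let all $U$ sub-brands have unit cost and be accepted independently with probability $p$, and let $B=k$. Hide a set $A$ of $k$ sub-brands. Make the conditional mean gain proportional to the likelihood ratio of $\nu$ to the product law, evaluated at $X_A$.

Funding $A$ collects the entire mean gain. An allocation containing at most two members of $A$ produces feedback that looks fully independent, and collects at most a fraction

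$$1-\Big(1-\frac1{k-1}\Big)^k.$$

This fraction is $0.875$ for $k=3$, about $0.692$ for $k=10$, and tends to $1-1/e$. To exceed it, the learner must fund three hidden sub-brands together, which takes order $U^3$ seasons.

## 6 Conclusion

With selection-biased gains, $1-1/e$ is the largest ratio learnable at nearly linear cost in $U$ for every fixed funding limit. Each further threshold multiplies the cost by $U^2$. Our bounds match up to logarithms for fixed $k$ and $N$; we have not optimized the dependence on these two parameters. The lower bound also applies when acceptances may be arbitrarily correlated. Whether the upper bound extends to that setting remains open.

## A Proof Appendix

### A.1 Proof of Lemma 2

Fix $n\le k$ and let $p\in[0,1]^n$ be the vector of means. By compactness, it suffices to find, near each $p$, one majorant and one ratio above $\alpha_d$.

Near $p=0$, use $q=\sum_i x_i$, whose ratio tends to 1. For $p\ne0$, continuity reduces the task to finding $q$ with $\alpha_d\mathbb E q<\mathbb E\,\mathrm{OR}$ at $p$. If $\mathbb E\,\mathrm{OR}>\alpha_d$, use $q=1$.

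Otherwise every $p_i<1$. Let $I=\{i:p_i>0\}$, and take independent Poisson variables $Z_i$ with means $-\ln(1-p_i)$ for $i\in I$. Their sum $Z$ has mean $\lambda$ with $1-e^{-\lambda}=\mathbb E\,\mathrm{OR}$. With $Q$ from Lemma 1(a), define

$$q_0(x)=\mathbb E\big[Q(Z)\ \big|\ \mathbb I\{Z_i>0\}=x_i\text{ for all }i\in I\big].$$

Each monomial of $Q(\sum_i Z_i)$ involves at most $d$ variables, so $q_0$ has degree at most $d$. Also $q_0(0)=0$ and $\mathbb E q_0=\mathbb E_\lambda Q$.

Given $x_I\ne0$, the variable $Z$ is at least 1 and has unbounded support. Since $Q$ is nonconstant, $\sigma:=\min_{x_I\ne0}q_0(x)>1$. The majorant $q=q_0/\sigma+\sum_{i\notin I}x_i$ gives the strict inequality. ∎

### A.2 Proof of Theorem 1

The bound $VT$ is trivial, and we may assume $\mathrm{OPT}>0$. Let $d=\tau(\alpha)$ and take $\beta$ from Lemma 2. A constant $\epsilon\in(0,1/4]$ will be fixed in Step 6. In this proof, $O(\cdot)$ hides constants depending only on $k,d$. The letter $C$ denotes constants that may also depend on $N,\epsilon$.

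**Step 1: Confidence bounds.** Allocations are chosen before outcomes are drawn, so the successive samples of each statistic are i.i.d. Use the Chernoff–Hoeffding bound and $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. For a given sample count, each confidence constraint excludes the true law with probability at most $2e^{-L}$.

By a union bound, the true laws lie in all confidence sets with probability at least $1-1/T$. Failure contributes at most $V$ to the regret. We work on the good event from now on.

Put

$$w_t(J)=\frac{8L}{\epsilon^2\max\{1,n_t(J)\}},\qquad w_t^*=\max_i w_t(\{i\})\ge e^{-L}.$$

If $|\sqrt{\tilde m}-\sqrt m|\le2\sqrt{L/n}$, then $|\tilde m-m|\le4\sqrt{mL/n}+4L/n$. By the AM–GM inequality, every law in $\mathcal C_{t,v}$ therefore satisfies

$$|\tilde m_v(J)-m_v(J)|\le\epsilon^2m_v(J)+w_t(J),\qquad |\tilde\mu_{i,v}-\mu_{i,v}|\le\epsilon^2\mu_{i,v}+w_t^*.\tag{2}$$

**Step 2: The censored mean.** Call plan $i$ *likely* for $v$ if $\mu_{i,v}\ge\epsilon$. Call $v$ *popular* if at least $R=\lceil L/\epsilon^6\rceil$ sub-brands have a likely plan. We claim that, for popular $v$, every law in $\mathcal C_{t,v}$ satisfies

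$$\tilde g_v\le(1+8\epsilon^2)g_v+Cw_t^*.\tag{3}$$

This is trivial if $w_t^*>\epsilon^3$. Otherwise, let $\bar X$ average the acceptances of $R$ likely plans of distinct sub-brands, and let $\bar\mu\ge\epsilon$ be its true mean. By (2), its mean under the candidate law is at least $(1-2\epsilon^2)\bar\mu$.

Both laws satisfy Assumption 1. Under either law, Hoeffding's inequality bounds the probability of a one-sided deviation of $\epsilon^3\le\epsilon^2\bar\mu$ by $e^{-L}$. Hence

$$
\begin{aligned}
(1-3\epsilon^2)\bar\mu(\tilde g_v-e^{-L})&\le\tilde{\mathbb E}[Y_v\bar X]\\
&\le(1+\epsilon^2)\mathbb E[Y_v\bar X]+w_t^*\\
&\le(1+\epsilon^2)^2\bar\mu g_v+3w_t^*.
\end{aligned}
$$

Dividing by $(1-3\epsilon^2)\bar\mu$ proves (3).

**Step 3: Restoring independence.** We use a standard entropy argument; compare the junta approximation in [3]. Fix $v$, and write $P_H$ for the law of $(\xi_{u,v})_{u\in H}$.

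**Lemma 3 (Small Core).** *Let $W\in[0,1]$ be a random variable with $\mathbb EW\ge e^{-L}$, and let $P^W$ have density $W/\mathbb EW$ with respect to the true law. There is a set $H$ of at most $kL/\epsilon^4$ sub-brands such that*

$$\mathrm{TV}\big(P^W_{H\cup A},\ P^W_H\otimes P_A\big)\le\epsilon^2$$

*for every set $A$ of at most $k$ sub-brands outside $H$.*

*Proof.* Start with $H=\varnothing$, and add a violating set $A$ as long as one exists. The potential $\mathrm{KL}(P^W_H\|P_H)$ is at most $L$, since the density is at most $e^L$. By independence and the chain rule, each addition raises it by $\mathrm{KL}(P^W_{H\cup A}\|P^W_H\otimes P_A)$. By Pinsker's inequality, this increase exceeds $2\epsilon^4$. ∎

Let $H_v$ be the set obtained for $W=Y_v$, and $H_{v,i}$ the set for $W=Y_vX_{i,v}$. Take the empty set when the relevant mean is below $e^{-L}$. Let $\Gamma_{v,i}$ consist of:

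- the plan $i$;
- all plans of sub-brands in $H_v\cup H_{v,i}$;
- all plans likely for $v$, if $v$ is not popular.

Then $|\Gamma_{v,i}|\le CL$.

**Step 4: A certificate for one target.** For an allocation $S$, define

$$S_v=\{i\in S:m_v(i)\ge\epsilon\,r_v(S)+e^{-L}\}.$$

We identify a multilinear monomial with its set of plans, and write $X_v=(X_{i,v})_{i\in S}$.

**Lemma 4 (Certificate).** *For every $v$ and $S$, there is a multilinear $G\ge\mathrm{OR}$ on $\{0,1\}^S$ with $\|G\|=O(1)$ such that:*

1. *$\mathbb E[Y_vG(X_v)]\le(1/\beta+O(\epsilon))\,r_v(S)+ke^{-L}$.*
2. *Every monomial $J$ of $G$ with $|J|\ge2$ contains some $i\in S_v$ with $|J\setminus\Gamma_{v,i}|\le d-1$.*
3. *Either $G(0)=0$, or $v$ is popular and $g_v\le2r_v(S)/\epsilon$.*

*Proof.* Put $\rho=r_v(S)$. We take $G=G'+\sum_{i\in S\setminus S_v}x_i$, where $G'$ majorizes the OR over $S_v$. The linear part contributes at most $k(\epsilon\rho+e^{-L})$ to the expectation. If $S_v$ is empty, take $G'=0$. Otherwise, Lemma 3 applies to $H_v$ and to every $H_{v,i}$ with $i\in S_v$.

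*Case 1: $v$ is popular, and $S_v$ contains a likely plan $j$ whose sub-brand is outside $H_v$.* Lemma 3 gives

$$\rho\ge m_v(j)\ge(\epsilon-\epsilon^2)g_v\ge\epsilon g_v/2,$$

which is property 3.

Split $S_v$ into the plans $S'$ of sub-brands in $H_v$ and the remaining plans $S''$. Let $q$ be the majorant from Lemma 2 for the true acceptances of $S''$. Set

$$a=\prod_{i\in S'}(1-x_i),\qquad G'=1-a+aq.$$

This majorizes the OR over $S_v$.

Let $A$ be the set of sub-brands of $S''$. Under $P^{Y_v}_{H_v}\otimes P_A$, the acceptances of $S''$ have their true law and are independent of $a$. So $\beta\,\mathbb EG'\le\mathbb E\,\mathrm{OR}$ under this law. Passing to $P^{Y_v}$ changes each expectation by $O(\epsilon^2)$. Multiplying by $g_v$ gives

$$\mathbb E[Y_vG']\le\rho/\beta+O(\epsilon^2)g_v\le(1/\beta+O(\epsilon))\rho.$$

Each monomial has at most $d$ plans in $S''$. For property 2, choose $i$ among these plans if there are any, and arbitrarily in the monomial otherwise.

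*Case 2: Case 1 fails.* Every likely plan of $S_v$ then belongs to every $\Gamma_{v,i}$. Order the plans and set

$$G'=\sum_{i\in S_v}x_i\prod_{j\in S_v\cap\Gamma_{v,i},\ j<i}(1-x_j).$$

The first accepted plan contributes 1. A later accepted plan $i$ contributes only if the first lies outside $\Gamma_{v,i}$. Thus

$$\mathrm{OR}\le G'\le\mathrm{OR}+\sum_{i\in S_v}\ \sum_{j\in S_v\setminus\Gamma_{v,i}}x_ix_j.$$

In the last sum, $j$ is not likely and its sub-brand is outside $H_{v,i}$. Lemma 3 gives

$$m_v(\{i,j\})\le(\epsilon+\epsilon^2)m_v(i)\le2\epsilon\rho,$$

which proves property 1. Every monomial of the $i$-th summand contains $i$ and lies in $\Gamma_{v,i}$. This gives properties 2 and 3. ∎

**Step 5: Merging the targets.** For each plan $i$, define

$$\Pi_i=\{i\}\cup\Big\{j:\sum_{v:\,j\in\Gamma_{v,i}}m_v(i)>\epsilon^2\,\mathrm{OPT}\Big\}.$$

We have $\sum_v m_v(i)=r(\{i\})\le\mathrm{OPT}$ and $|\Gamma_{v,i}|\le CL$. Double counting gives $|\Pi_i|\le CL$.

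Let $\mathcal J$ be the family of allocations $J$ containing some $i$ with $|J\setminus\Pi_i|\le d-1$. It contains all singletons and depends only on the instance. Choosing $i$, then the other plans inside $\Pi_i$, and then those outside, we get

$$|\mathcal J|\le CU^dL^{k-1}.\tag{4}$$

Call $v$ *exceptional* for $S$ if there are $i\in S_v$ and $j\in S$ with $j\in\Gamma_{v,i}\setminus\Pi_i$. Such a target has $r_v(S)\le m_v(i)/\epsilon$. Summing over the at most $k^2$ pairs $(i,j)$ yields

$$\sum_{v\text{ exceptional}}r_v(S)\le k^2\epsilon\,\mathrm{OPT}.$$

For exceptional targets, use $G_v=\sum_{i\in S}x_i$, for which $\mathbb E[Y_vG_v]\le k\,r_v(S)$. For the others, take $G_v$ from Lemma 4. Every nonconstant monomial of every $G_v$ now belongs to $\mathcal J$, and

$$\sum_v\mathbb E[Y_vG_v]\le r(S)/\beta+O(\epsilon)\,\mathrm{OPT}+kVe^{-L}.\tag{5}$$

**Step 6: Summing the regret.** Define

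$$e_t(S)=w_t^*+\sum_{J\in\mathcal J,\ J\subseteq S}w_t(J).$$

Fix a law in $\mathcal C_{t,v}$ and expand $G_v$ into monomials. Apply (2) to the nonconstant terms, using $m_v(J)\le r_v(S)$. The constant term is nonnegative. If it is positive, apply (3) and property 3 of Lemma 4. This gives

$$\tilde r_v(S)\le\tilde{\mathbb E}[Y_vG_v]\le\mathbb E[Y_vG_v]+O(\epsilon)\,r_v(S)+Ce_t(S).$$

By (5),

$$\bar r_t(S)\le r(S)/\beta+O(\epsilon)\,\mathrm{OPT}+CVe_t(S).$$

Whenever $L\nmid t$, optimism gives $\bar r_t(S_t)\ge\mathrm{OPT}$. Put $\beta'=(\alpha_d+\beta)/2$. Fixing $\epsilon$ small enough in terms of $k,d$, we obtain

$$r(S_t)\ge\beta'\,\mathrm{OPT}-CVe_t(S_t)\tag{6}$$

in all these seasons.

The count $n_t(J)$ increases whenever $J\subseteq S_t$. Each $J\in\mathcal J$ therefore contributes at most $CL(2+\ln T)\le CL^2$ to $\sum_t e_t(S_t)$. The cyclic seasons ensure $\max\{1,n_t(\{i\})\}\ge t/(2LUN)$, so $\sum_t w_t^*\le CUL^3$. With (4),

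$$\sum_t e_t(S_t)\le CU^dL^{k+2}.$$

At most $T/L$ seasons are cyclic. If $\beta'(1-1/L)\ge\alpha_d$, summing (6) proves the theorem. Otherwise $L$, and hence $T$, is bounded by a constant, and the bound $VT$ suffices. ∎

### A.3 Proof of Theorem 2

Let $d=\tau(\alpha)-1$. Since $\alpha>\alpha_d$, there is $\lambda>0$ with $\alpha M_d(\lambda)>1-e^{-\lambda}$.

**Step 1: A finite extremal law.** For $n>\max\{d,\lambda\}$, consider laws of $Z$ on $\{0,\dots,n\}$ that share their first $d$ moments with $\mathrm{Bin}(n,\lambda/n)$. Let $\omega_n$ be the largest value of $\Pr(Z\ge1)$ among them.

By linear programming duality, $\omega_n$ is the binomial mean of a polynomial $Q_n$ of degree at most $d$ that majorizes $\mathbb I\{z\ge1\}$ on $\{0,\dots,n\}$. Binomial probabilities and moments converge to their Poisson counterparts. Since $\omega_n\le1$, the argument of (1) bounds the coefficients of $Q_n$ uniformly. Along a subsequence, $Q_n\to Q\in\mathcal P_d$ and

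$$\omega_n\to\mathbb E_\lambda Q\ge M_d(\lambda).$$

We can therefore fix $k_0>\max\{d,\lambda\}$ such that, with $p=\lambda/k_0$ and $\omega=\omega_{k_0}$,

$$\gamma:=\alpha\omega-\big(1-(1-p)^{k_0}\big)>0.$$

Draw $Z$ from the maximizing law, and then a uniformly random string in $\{0,1\}^{k_0}$ of weight $Z$. Call the resulting law $\nu$. Any $j\le d$ given coordinates are all 1 with probability $\mathbb E\binom Zj/\binom{k_0}j=p^j$. Hence every marginal of $\nu$ on at most $d$ coordinates is a product of Bernoulli($p$) laws.

Let $f$ be the likelihood ratio of $\nu$ to $\mathrm{Ber}(p)^{\otimes k_0}$, and let $F=\max f$. All these quantities depend only on $\alpha$.

**Step 2: The instances.** Set

$$h=\binom{k_0}{d+1}^2\Big/\binom U{d+1},\qquad \theta=\min\Big\{1,\frac{\gamma}{4hT}\Big\}.$$

Choose $U_0\ge k_0$ so that $h\le\gamma/4$ for all $U\ge U_0$.

Give each sub-brand one unit-cost plan, and let $B=k_0$. All targets share the same outcomes $(X,Y)$, where $X_1,\dots,X_U$ are independent Bernoulli($p$) variables and $Y$ is binary. For each $k_0$-set $A$ of sub-brands, instance $A$ has

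$$\Pr(Y=1\mid X)=\theta f(X_A)/F.$$

In the null instance, this probability is $\theta/F$. All these instances satisfy Assumption 1 and have the same parameters $\mu=p$ and $g=\theta/F$. In instance $A$, we have $\mathrm{OPT}\ge r(A)=Vg\omega$.

Say that $S$ *hits* $A$ if $|S\cap A|>d$. If $S$ does not hit $A$, then $\mathbb E[f(X_A)\mid X_S]=1$. The pair $(X_S,Y)$ then has its null law, and

$$r(S)\le Vg\big(1-(1-p)^{k_0}\big).$$

If $S$ hits $A$, then $r(S)\le Vg$. Its feedback is within total variation $\theta$ of the null feedback, because $X_S$ has the same law and both conditional gain probabilities lie in $[0,\theta]$.

**Step 3: Hits are rare.** Choose $A$ uniformly. By a union bound, any fixed allocation hits $A$ with probability at most $h$.

Couple the runs on instance $A$ and on the null instance, using the same internal randomness, until their feedback first differs. The null run is independent of $A$. In each season, the first difference therefore occurs with probability at most $h\theta$. Averaged over $A$, the run on instance $A$ satisfies

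$$\Pr(S_t\text{ hits }A)\le h+Th\theta\le\gamma/2$$

for every $t\le T$. Its average $\alpha$-regret is thus at least

$$TVg\Big(\gamma-\frac\gamma2\Big)=\frac{\gamma V}{2F}\min\Big\{T,\frac\gamma{4h}\Big\}\ge c\,V\min\{T,U^{d+1}\}.$$

Some $A$ attains at least this average, and $d+1=\tau(\alpha)$. ∎
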